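\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\title{Rate-Constrained Quantization under Squared Error:\\ Sharp Worst-Case Redundancy at Large Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), the cost of a quantized gradient is its rate after entropy coding. Shannon's rate-distortion function $R(D)$ bounds this rate from below, but a quantizer that sees one vector at a time generally pays more. We determine the worst-case excess asymptotically, to within $o(1)$ nats per vector, for squared error, square-integrable sources, and quantizers with a shared random seed. It is governed by the \emph{effective dimension} $2D|R'(D)|$, which never exceeds the ambient dimension $d$. Among sources of effective dimension at most $k$, the largest excess is $\Psi(k/2,d/2)-\gamma+o(1)$ as $k\to\infty$, uniformly in $d\ge k$. Here $\Psi(a,b)$ is the maximum differential entropy on $[0,b]$ with mean at most $a$, and $\gamma$ is Euler's constant. In particular, the worst case is $\log(k/2)+1-\gamma+o(1)$ in infinite dimension, and $\log(d/2)-\gamma+o(1)$ over all sources in $\R^d$ and all distortion levels. The upper bound is explicit for $k\ge16$ and does not depend on the rate. We derive consequences for universal quantization and for quantized FL with known message laws.
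\end{abstract}

\noindent\textbf{Index Terms---}Federated learning, vector quantization, source coding, rate-distortion function, effective dimension.

\section{Introduction}
In federated learning (FL), clients train a common model by repeatedly sending local updates to a parameter server (PS) \cite{mcmahan}. The uplink is often the bottleneck, so the updates are quantized and then entropy-coded \cite{qsgd,uveqfed}. Hamidi and Bereyhi \cite{rcfed} proposed to design the quantizer for the rate \emph{after} this encoding. Their scheme, RC-FED, uses a scalar quantizer, and its analysis relates rate to distortion through Gaussian and high-rate approximations. They name quantization beyond the scalar case as the next step.

This raises a basic question. Suppose that the whole gradient is quantized at once and both approximations are dropped. How far can the best achievable rate be from the rate-distortion function of the actual gradient law? Shannon's theorem does not say, since it concerns many independent copies, whereas a client holds a single vector with dependent entries. This work finds the worst case through its constant term.

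\subsection{Related Work}
Entropy-constrained vector quantizers are designed in \cite{clg}. For a fixed regular density and vanishing distortion, the excess over $R(D)$ is $0.254$ bit in dimension one \cite{gish}, and $\frac12\log d+O(1)$ in dimension $d$ \cite{zador,koch}. Its growth with the blocklength for a fixed memoryless source is studied in \cite{zyw,fan}. These results are not uniform over sources and distortion levels.

Two kinds of uniform bounds are available. Dithered quantization loses at most $0.754$ bit per coordinate \cite{ziv,zf}, which is linear in $d$. Random coding loses at most $\log(R(D)+1)+O(1)$ \cite{leg}, which is unbounded in the rate. See \cite{posner} for a precursor, and \cite{li} for the bound $\log_2(R+3.4)+1$ with $R$ in bits. Flamich et al.\ \cite{flamich} characterize the one-shot rate within a constant by a different variational quantity, the functional rate-distortion function. In contrast, our bound depends only on the local slope of Shannon's function and, optionally, on $d$. It is matched by a converse up to $o(1)$.

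We use several existing ideas. The encoder is the Poisson functional representation of Li and El Gamal \cite{leg}. That the overhead of such schemes is the cost of describing a log-likelihood ratio is an idea we take from \cite{sriramu}. The effective dimension is a finite-distortion analogue of the rate-distortion dimension \cite{kawabata}. The converse needs an auxiliary partial covering estimate of the type studied by Hoehner and Kur \cite{hk}, which we obtain from Mulgund's Gaussian tilting argument \cite{mulgund}.

\subsection{Contributions}
The contributions are as follows: ($i$) we show that the information density of an optimal test channel lies essentially in a window whose position is known to the decoder and whose width is the realized, normalized distortion. This gives a redundancy bound free of both the rate and the ambient dimension. ($ii$) We construct sources that fill this window, and show that no quantizer beats the bound on them by more than $o(1)$ as the effective dimension grows. To leading order, the worst case in $\R^d$ is twice the high-resolution loss. ($iii$) We deduce a universal version on finite input sets, and a rate and convergence guarantee for smooth, strongly convex FL when the message laws are known.

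\paragraph{Notation}
Logarithms are natural, $\gamma=0.5772\ldots$ is Euler's constant, and $u_\pm=\max\{\pm u,0\}$. The standard Gaussian density in any dimension is $\varphi$. The scalar Gaussian distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We write $[K]=\{1,\dots,K\}$, and $\R^\infty$ stands for the Hilbert space $\ell^2$.

\section{Preliminaries}
We consider $K$ clients that minimize $f=\frac1K\sum_{c\in[K]}f_c$ over $\R^d$. An uplink message is modeled as a \emph{source}, i.e., a random vector $X\in\R^d$ with $\E\|X\|^2<\infty$.

\paragraph{Source-encoded Transmission}
As in dithered quantization, the client and the PS share a seed $S$ independent of $X$. A quantizer outputs $Y=\mathsf Q(X,S)$, where $\mathsf Q(\cdot,s)$ has countable range. Its rate is the entropy $\mathsf H(Y|S)$, which a prefix code attains within one bit. For $D>0$, let
\[
H_X(D)=\inf\{\mathsf H(Y|S):\E\|X-Y\|^2\le D\},\qquad
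R_X(D)=\inf\{I(X;Y):\E\|X-Y\|^2\le D\},
\]
where the first infimum is over quantizers and the second over all test channels. Both functions are finite, convex and nonincreasing, and $H_X\ge R_X$. We use the standard variational formula \cite{csiszar}
\begin{equation}\label{eq:gibbs}
r_X(\beta)\triangleq\inf_{D>0}\{R_X(D)+\beta D\}=\inf_\nu\,-\E\log\int e^{-\beta\|X-y\|^2}\nu(\dif y),\qquad\beta>0,
\end{equation}
in which $\nu$ ranges over probability measures.

\paragraph{Effective Dimension}
Using the right derivative, we define
\[
k_X(D)=-2D\,R_X'(D+).
\]
This number is unchanged when $X$ and $\sqrt D$ are scaled together. For a Gaussian source with covariance eigenvalues $\sigma_i^2$ and water level $\vartheta<\max_i\sigma_i^2$, it equals $\sum_i\min\{1,\sigma_i^2/\vartheta\}$. The \emph{worst-case redundancy} is
\[
\Gamma(k,d)=\sup\{H_X(D)-R_X(D):\ X\in\R^d,\ D>0,\ k_X(D)\le k\}.
\]
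We express it through the maximum differential entropy on $[0,b]$ with mean at most $a$, namely
\begin{equation}\label{eq:psi}
\Psi(a,b)=\min_{\lambda\ge0}\Big\{\lambda a+\log\int_0^be^{-\lambda u}\dif u\Big\}.
\end{equation}
This function is continuous, also at $b=\infty$. It satisfies $\Psi(ta,tb)=\Psi(a,b)+\log t$ and $\Psi(a,\infty)=1+\log a$, and it equals $\log b$ for $a\ge b/2$.

\section{Rate-Constrained Vector Quantization}\label{sec:scheme}
The scheme has three components: ($i$) normalization, ($ii$) quantization, and ($iii$) transmission. We describe it for a source with finitely supported law $P$, with $R_X(D)>0$ and $k_X(D)\le k$, where $16\le k\le d$. General sources are treated by approximation in Section~\ref{sec:proof}.

\subsection{Source Normalization}\label{sec:normal}
We scale $X$ so that $R_X'(D+)=-1/2$, and hence $D=k_X(D)$. Reproductions may be projected onto the convex hull of the support. By compactness, an optimal test channel therefore exists. It minimizes $I(X;Y)+\frac12\E\|X-Y\|^2$ and has distortion $D$. Let $\nu$ be its output law, and put
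\[
\kappa(x,y)=e^{-\|x-y\|^2/2},\qquad Z_\nu(x)=\int\kappa(x,y)\nu(\dif y),\qquad\iota(x,y)=\log\frac{\kappa(x,y)}{Z_\nu(x)}.
\]
Then $\nu$ attains \eqref{eq:gibbs} for $\beta=1/2$, and the channel is $e^{\iota(x,y)}\nu(\dif y)$ \cite{csiszar}. Thus $\iota$ is the information density, and $\E\,\iota(X,Y)=R_X(D)$. Perturbing $\nu$ towards a point mass gives
\begin{equation}\label{eq:kkt}
\sum_xP(x)e^{\iota(x,y)}\le1\quad\text{for every }y\in\R^d.
\end{equation}
Equality holds for $\nu$-almost every $y$, and the summands then form the law of $X$ given $Y=y$.

\subsection{Quantization with Constrained Rate}
The seed consists of independent samples $Y_1,Y_2,\dots$ from $\nu$ and the arrival times $T_1<T_2<\cdots$ of an independent unit-rate Poisson process. Following \cite{leg}, the client selects
\[
i^\star=\arg\min_i\big\{\tfrac12\|X-Y_i\|^2+\log T_i\big\},\qquad Y=Y_{i^\star}.
\]
Given $X=x$, the points $(Y_i,T_ie^{-\iota(x,Y_i)})$ form a Poisson process of intensity $e^{\iota(x,y)}\nu(\dif y)\dif t$, and $i^\star$ marks its first arrival. Hence $(X,Y)$ follows the optimal test channel, and
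\begin{equation}\label{eq:time}
\log T_{i^\star}=\iota(X,Y)+\log\mathcal E,
\end{equation}
where $\mathcal E$ is a standard exponential variable independent of $(X,Y)$.

\subsection{Index Transmission}
The PS anticipates $\log T_{i^\star}$ by means of the function
\begin{equation}\label{eq:ell}
\ell(y)=-\log\sum_xP(x)\kappa(x,y)^{1+\zeta},\qquad\zeta=k^{-1/2}.
\end{equation}
Let $\lambda$ attain $\Psi(k/2,d/2)$ in \eqref{eq:psi}, and let $\bar u$ be the point of $[0,d/2]$ nearest to $u$. Define a probability density $w$ on $\R$ and weights $p_i$ by
\begin{equation}\label{eq:w}
w(u)\propto\exp\big(-\lambda\bar u-k^{-3/4}|u-\bar u|\big),\qquad p_i=\frac{w(\ell(Y_i)-\log T_i)}{T_i}.
\end{equation}
The weights depend only on the seed, and Campbell's formula gives $\E\sum_ip_i=1$. The client entropy-codes $i^\star$ with the normalized weights, and the PS outputs $Y_{i^\star}$.

\section{Redundancy and Convergence Analysis}
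The main result states that this scheme is asymptotically optimal in the worst case.

\begin{theorem}\label{th:main}
Every source in $\R^d$ satisfies $k_X(D)\le d$ for all $D>0$. For finite $k$ with $16\le k\le d\le\infty$,
\begin{equation}\label{eq:upper}
\Gamma(k,d)<\Psi(k/2,d/2)-\gamma+7k^{-1/4}.
\end{equation}
Moreover, as $k\to\infty$, uniformly over $k\le d\le\infty$,
\begin{equation}\label{eq:main}
\Gamma(k,d)=\Psi(k/2,d/2)-\gamma+o(1).
\end{equation}
In particular, $\Gamma(k,\infty)=\log(k/2)+1-\gamma+o(1)$, and, as $d\to\infty$,
\[
\sup_{X\in\R^d}\ \sup_{D>0}\ \{H_X(D)-R_X(D)\}=\Gamma(d,d)=\log(d/2)-\gamma+o(1).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The quantizer in Theorem~\ref{th:main} is matched to the source. The same overhead suffices for one quantizer, common to all clients and rounds, to compete with a given prior on every input. The guarantee concerns the regularized objective used in \cite{rcfed}.

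\begin{corollary}\label{cor:univ}
Let $\mathcal X\subset\R^d$ be finite with $d<\infty$, let $\nu$ be a probability measure, and let $\beta,\epsilon>0$. There is a seeded quantizer, with a probability vector $p_S$ on each of its codebooks, such that for every $x\in\mathcal X$,
\[
\E\big\{-\log p_S(\mathsf Q(x,S))+\beta\|x-\mathsf Q(x,S)\|^2\big\}\le-\log\int e^{-\beta\|x-y\|^2}\nu(\dif y)+\Gamma(d,d)+\epsilon.
\]
\end{corollary}
\begin{proof}
Take any law $P$ on $\mathcal X$. By \eqref{eq:gibbs} and the definition of $\Gamma(d,d)$, some quantizer satisfies the $P$-average of this inequality with $\epsilon/2$. Fixing a suitable seed makes it deterministic. Sending the $P$-null points to a used codeword makes its cost finite on $\mathcal X$. As $\mathcal X$ is finite, the minimax theorem gives a mixture of such quantizers that works for all $x$.
\end{proof}

We next apply Theorem~\ref{th:main} to training. Since its quantizers are biased, we use error feedback \cite{stich}. Client $c$ starts from $e_{c,0}=0$ and computes a mini-batch gradient $g_{c,t}$ at $\theta_t$. The updates are
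\[
X_{c,t}=\eta_tg_{c,t}+e_{c,t},\qquad e_{c,t+1}=X_{c,t}-Y_{c,t},\qquad\theta_{t+1}=\theta_t-\frac1K\sum_{c\in[K]}Y_{c,t},
\]
where $Y_{c,t}$ is the quantized $X_{c,t}$, obtained with a fresh seed. The losses may be random. We assume that
\begin{itemize}
\item[(A-I)] $f$ is $L$-smooth and $\rho$-strongly convex, and its minimizer satisfies $\E\|\theta_0-\theta^\star\|^2<\infty$.
\item[(A-II)] Each $g_{c,t}$ is square-integrable. Given the losses and the past, the average of the $g_{c,t}$ over $c$ has mean $\nabla f(\theta_t)$ and total variance at most $\sigma^2$.
\item[(A-III)] The laws of the messages $X_{c,t}$ are available for quantizer design.
\end{itemize}

\begin{theorem}\label{th:conv}
Let (A-I) to (A-III) hold. Fix $D>0$, and set $t_0=3L/\rho$, $\eta_t=\frac3{\rho(t+t_0)}$ and $D_t=\eta_{t+1}^2D$. There are quantizers such that each message $X=X_{c,t}$ has rate at most
\[
R_X(D_t)+\log(k/2)+1-\gamma+7k^{-1/4},\qquad k=\max\{16,k_X(D_t)\},
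\]
and, with $C=\max\{27L^2D/\rho^4,\ t_0^2\,\E\|\theta_0-\theta^\star\|^2\}$,
\[
\E\{f(\theta_t)-f(\theta^\star)\}\le\frac{9L\sigma^2}{2\rho^2(t+t_0)}+\frac{2LC}{(t+t_0)^2}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

The optimization part is the usual error-feedback argument. The new part is the rate guarantee, which needs neither a Gaussian nor a high-rate approximation.

\section{Numerical Results}
We report no training experiments. The table evaluates upper bounds on $H_X(D)-R_X(D)$ for $d=1.1\times10^7$, roughly the size of the ResNet-18 used in \cite{rcfed}.
\begin{center}
\begin{tabular}{llr}
\toprule
Bound & Condition & Bits per vector\\
\midrule
Dithered scalar quantization \cite{ziv,zf} & none & $8.3\times10^6$\\
Functional representation \cite{li} & $R_X(D)\le3d$ bits & $26.0$\\
Theorem~\ref{th:main} & none & $21.8$\\
Theorem~\ref{th:main} & $k_X(D)\le10^4$ & $14.0$\\
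\bottomrule
\end{tabular}
\end{center}
The last entry is valid for every $d$. The bound of \cite{li} remains better when $R_X(D)$ is much smaller than $k_X(D)$.

\section{Conclusion}
Under squared error, the worst-case cost of quantizing a single vector is the logarithm of its effective dimension plus an explicit constant, up to a term that vanishes as this dimension grows. Two limitations remain. The quantizers search exponentially large codebooks. Also, the extremal sources have a large rate per coordinate, so the exact constant under an additional bound on the rate is not determined here.

\section{Proof of Theorem 1}\label{sec:proof}
We use two lemmas, whose proofs are given in the subsections below. The first confines the information density to a window, and the second gives the extremal sources.

\begin{lemma}\label{lem:window}
In the setting of Section~\ref{sec:normal}, the error $N=X-Y$ satisfies $\E\|N\|^2\le d$, whatever the value of $k_X(D)$. If $\E\|N\|^2\le k$, then $V=\ell(Y)-\iota(X,Y)$ satisfies
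\[
\E\operatorname{dist}\Big(V,\big[0,\tfrac12\min\{\|N\|^2,d\}\big]\Big)\le2.44\sqrt k+0.74 .
\]
\end{lemma}

\begin{lemma}\label{lem:hard}
Fix $a\in(0,1/2]$, and let $n=m^4$ with integer $m\to\infty$. There are a source $X\in\R^n$ and $D>0$ such that
\[
k_X(D)\le(a+o(1))n,\qquad H_X(D)-R_X(D)\ge\log(n/2)+\Psi(a,1)-\gamma-o(1).
\]
\end{lemma}

\paragraph{Upper bound for finite sources}
If $R_X(D)=0$, then $k_X(D)=0$ and a constant quantizer suffices. Otherwise, Lemma~\ref{lem:window} gives $k_X(D)\le d$, and we use the scheme of Section~\ref{sec:scheme}. Put $U=V-\log\mathcal E$. We have $\E\log\sum_ip_i\le0$ and $\E\log\mathcal E=-\gamma$. Hence, by \eqref{eq:time} and \eqref{eq:w},
\begin{equation}\label{eq:rate}
H_X(D)\le\mathsf H(i^\star|S)\le-\E\log p_{i^\star}=R_X(D)-\gamma-\E\log w(U).
\end{equation}
Let $U_0$ be the projection of $V$ onto the interval in Lemma~\ref{lem:window}. Then $U_0\in[0,d/2]$ and $\E U_0\le k/2$. Since $\E|\log\mathcal E|\le(\gamma^2+\pi^2/6)^{1/2}<1.41$ and $k\ge16$, we get $\E|U-U_0|\le3\sqrt k$.

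Write $c_0=\int_0^{d/2}e^{-\lambda u}\dif u$. We claim that $c_0\ge k/2$ and $\lambda\le2/k$. This is clear if $\lambda=0$. If $\lambda>0$, the density $e^{-\lambda u}/c_0$ on $[0,d/2]$ has mean $k/2$ and hazard rate at least $1/c_0$, so $k/2\le c_0\le1/\lambda$.

As $2/k\le k^{-3/4}$, the function $\log w$ is $k^{-3/4}$-Lipschitz. The normalizing constant in \eqref{eq:w} is at most $c_0+2k^{3/4}$. Therefore
\begin{align*}
-\E\log w(U)&\le\log(c_0+2k^{3/4})+\lambda k/2+3k^{-1/4}\\
&\le\Psi(k/2,d/2)+\log(1+4k^{-1/4})+3k^{-1/4}.
\end{align*}
With \eqref{eq:rate}, this bounds the redundancy by a continuous function of $k$ that is strictly below the right side of \eqref{eq:upper}.

\paragraph{Upper bound for general sources}
Let $X_j$ be finite-valued functions of $X$ with $\E\|X-X_j\|^2\le\delta_j^2\to0$. For $D>0$, put $D_j=(\sqrt D+\delta_j)^2$. Data processing and the triangle inequality give
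\[
R_{X_j}(D_j)\le R_X(D),\qquad R_X(D_j)\le R_{X_j}(D),\qquad H_X(D_j)\le H_{X_j}(D).
\]
By continuity of $R_X$ and $H_X$, we get $R_{X_j}\to R_X$ pointwise and $H_X\le\liminf_jH_{X_j}$. By convexity, $k_{X_j}(D)\to k_X(D)$ wherever $R_X$ is differentiable. At these points, both $k_X(D)\le d$ and the redundancy bound pass to the limit. Any other $D$ is approached from the right by such points, and $k_X$ is right-continuous. This proves the first claim and \eqref{eq:upper}.

\paragraph{Lower bound}
It suffices to consider sequences with $k\to\infty$ and $d/k\to b\in[1,\infty]$. Fix $0<b'<b$ and $0<a<\min\{1/2,1/b'\}$. Let $n$ be the largest fourth power not exceeding $b'k$, so that $n/k\to b'$. Eventually $n\le d$, and the source of Lemma~\ref{lem:hard} has $k_X(D)\le k$. Embedding it in $\R^d$ changes neither $H_X$ nor $R_X$, since reproductions can be projected back. Hence
\[
\Gamma(k,d)\ge\log(k/2)+\Psi(ab',b')-\gamma-o(1).
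\]
As $a\uparrow\min\{1/2,1/b'\}$ and then $b'\uparrow b$, the term $\Psi(ab',b')$ tends to $\Psi(1,b)$. Since $\Psi(k/2,d/2)=\log(k/2)+\Psi(1,b)+o(1)$, we obtain \eqref{eq:main}. \qed

\subsection{Proof of Lemma 1}
We have $\iota(x,y+h)=\iota(x,y)+\langle h,x-y\rangle-\|h\|^2/2$. Applying \eqref{eq:kkt} at $y+h$ gives, for $\nu$-almost every $y$ and all $h$,
\begin{equation}\label{eq:subg}
\E\{e^{\langle h,N\rangle}\mid Y=y\}\le e^{\|h\|^2/2}.
\end{equation}
Thus $N$ is centered with covariance at most the identity, and $\E\|N\|^2\le d$. The distance in the lemma is at most
\[
\big(V-\tfrac12\|N\|^2\big)_++V_-+\tfrac12\big(\|N\|^2-d\big)_+ .
\]
We bound the three terms in turn, using $u_+\le e^{u-1}$ for the first two.

For the first term, \eqref{eq:ell} gives
\[
\E\big\{e^{V-(1+\zeta)\|N\|^2/2}\mid Y=y\big\}=e^{\ell(y)}\sum_xP(x)\kappa(x,y)^{1+\zeta}=1.
\]
Hence $\E(V-\frac12\|N\|^2)_+\le\zeta k/2+1/e$.

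For the second term, we let the source law compete with $\nu$ as a reproduction law. Put $W_1=\log(Z_P(X)/Z_\nu(X))$. Averaging \eqref{eq:kkt} over $y\sim P$ yields $\E e^{W_1}\le1$. Define the probability vector $P_y(x')=e^{\ell(y)}P(x')\kappa(x',y)^{1+\zeta}$ and its mean displacement $\mu(y)=\sum_{x'}P_y(x')(x'-y)$. Expanding $\kappa(Y+N,x')$ and using Jensen's inequality,
\begin{align*}
V+W_1&=\ell(Y)+\tfrac12\|N\|^2+\log Z_P(Y+N)\\
&=\log\sum_{x'}P_Y(x')\exp\Big(\langle N,x'-Y\rangle+\tfrac\zeta2\|x'-Y\|^2\Big)\\
&\ge\langle N,\mu(Y)\rangle+\tfrac\zeta2\|\mu(Y)\|^2\triangleq W_2.
\end{align*}
By \eqref{eq:subg} with $h=-\zeta\mu(y)$, we have $\E e^{-\zeta W_2}\le1$, whatever the size of $\mu$. Hence
\[
\E V_-\le\E(W_1)_++\E(W_2)_-\le\frac1e+\frac1{e\zeta}.
\]

The third term vanishes if $d=\infty$. Otherwise, put $W_3=(\|N\|^2-d)/2$ and $s=1/(2\sqrt d)$. Averaging \eqref{eq:subg} over $h\sim\mathcal N(0,sI)$ gives $\E e^{s\|N\|^2/2}\le(1-s)^{-d/2}$, so $\E e^{sW_3}\le e^{ds^2/2}=e^{1/8}$. Since $u_+^2\le4e^{u-2}$, it follows that $\E(W_3)_+^2\le16d\,e^{1/8-2}$. Markov's inequality gives $\Prob(W_3>0)\le k/d$. By the Cauchy--Schwarz inequality, $\E(W_3)_+\le4e^{1/16-1}\sqrt k$.

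With $\zeta=k^{-1/2}$, the three bounds sum to $(\frac12+e^{-1}+4e^{-15/16})\sqrt k+2/e\le2.44\sqrt k+0.74$. \qed

\subsection{Proof of Lemma 2}
The source consists of blocks, each either continuous or confined to a lattice. One reproduction law serves both kinds, so a test channel need not pay for the number $J$ of continuous blocks. We show that a quantizer must pay for it. Set
\[
B=m^3,\qquad\varepsilon=m^{-1/2},\qquad\delta=2e^{-\sqrt m/8},\qquad\omega=(2\pi)^{-m/2}e^{-\varepsilon m}.
\]
We need two auxiliary facts.

\begin{lemma}\label{lem:lattice}
For large $m$, there is a lattice $\Lambda\subset\R^m$ of covolume $1/\omega$ such that
\begin{enumerate}
\item[(a)] $\sum_{v\in\Lambda}\kappa(v,y)^{1-\varepsilon}\le1+\delta$ for every $y$;
\item[(b)] for $\psi(x)=\omega^{-1}\sum_{v\in\Lambda}\varphi(x-v)$, the average of $(1-\psi)_+$ over a fundamental cell is at most $\delta$.
\end{enumerate}
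\end{lemma}

\begin{lemma}\label{lem:cover}
There is a sequence $\epsilon_l\to0$ with the following property. Let $\Pi\subset\R^l$ be a parallelepiped, and let $A$ be large enough in terms of $\Pi$. Any countable family of open balls with squared radii in $[l/2,2l]$ and total volume $\upsilon|A\Pi|$ covers at most a fraction $1-e^{-\upsilon}+\epsilon_l(1+\upsilon)$ of $A\Pi$.
\end{lemma}

\paragraph{The source}
Let $\Omega$ be a half-open fundamental parallelepiped of $\Lambda$ dilated by an integer $A$, which is taken large enough in terms of $m$. Put $\mathcal C=\Lambda\cap\Omega$, so that $|\mathcal C|=\omega|\Omega|$. Let $w_a$ be the density on $[0,1]$ that attains $\Psi(a,1)$. It is positive and continuous, with mean $a$. Draw an integer $J\in[\varepsilon B,B]$ with probabilities $\pi_j\propto w_a(j/B)$. Riemann sums give
\begin{equation}\label{eq:J}
\E J=(a+o(1))B,\qquad\mathsf H(J)=\log B+\Psi(a,1)+o(1),\qquad\log(B\pi_j)=O(1).
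\end{equation}
Given $J$, the source has $B$ independent blocks. The first $J$ are uniform on $\Omega$, and the others are uniform on $\mathcal C$. Define
\[
z_j=\Big(\frac{(2\pi)^{m/2}}{|\Omega|}\Big)^j|\mathcal C|^{-(B-j)}=|\mathcal C|^{-B}e^{-\varepsilon mj},\qquad r_0=-\E\log z_J.
\]

\paragraph{Its rate-distortion function}
In \eqref{eq:gibbs}, take $\nu=\nu_1^{\otimes B}$ with $\nu_1=(1-\delta)\mathrm{Unif}(\mathcal C)+\delta\,\mathrm{Unif}(\Omega)$. On a lattice block, $Z_{\nu_1}\ge(1-\delta)/|\mathcal C|$. On a continuous block,
\[
Z_{\nu_1}(x)=\frac{(2\pi)^{m/2}}{|\Omega|}\Big[\frac{1-\delta}\omega\sum_{v\in\mathcal C}\varphi(x-v)+\delta\int_\Omega\varphi(x-y)\dif y\Big].
\]
On $\Omega$, the bracket is bounded away from $0$ and $\infty$ uniformly in $A$. It approaches $(1-\delta)\psi(x)+\delta$ as the distance from $x$ to the boundary grows. By concavity, $\log((1-\delta)\psi+\delta)\ge(1-\psi)_+\log\delta$. Lemma~\ref{lem:lattice}(b) therefore gives, for large $A$,
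\begin{equation}\label{eq:rup}
r_X(1/2)\le r_0+2B\delta\log(1/\delta)=r_0+o(1).
\end{equation}

Next, Lemma~\ref{lem:lattice}(a) gives $\E\{\kappa(X,y)^{1-\varepsilon}\mid J=j\}\le(1+\delta)^B(1-\varepsilon)^{-jm/2}z_j$ for every $y$. Applying Jensen's inequality in \eqref{eq:gibbs}, conditionally on $J$, we get
\begin{equation}\label{eq:rlow}
r_X\big(\tfrac{1-\varepsilon}2\big)\ge r_0+\tfrac m2\,\E J\,\log(1-\varepsilon)-B\delta .
\end{equation}
The first block has a density, so $R_X(0+)=\infty$. Hence some $D>0$ minimizes $R_X(D)+D/2$. At this point $R_X'(D+)\ge-1/2$, and so $k_X(D)\le D$. Also, $r_X(\frac{1-\varepsilon}2)\le r_X(\frac12)-\varepsilon D/2$. By \eqref{eq:J}, \eqref{eq:rup} and \eqref{eq:rlow}, we obtain $D\le(a+o(1))n$, which is the first claim.

\paragraph{Reduction to a tail bound}
Consider a deterministic quantizer with codewords $y_q$ and cell probabilities $p_q>0$. Put
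\[
\xi=\log\sup_q\frac{m\,p_q\,\kappa(X,y_q)}{2\pi_Jz_J}.
\]
Its entropy plus half its distortion is at least
\begin{equation}\label{eq:cost}
-\E\log\sup_qp_q\kappa(X,y_q)=r_0+\mathsf H(J)+\log(m/2)-\E\xi .
\end{equation}
We show that $\E\xi\le\gamma+o(1)$, uniformly over quantizers. Averaging \eqref{eq:cost} over the seed and using \eqref{eq:J} then gives
\[
H_X(D)+D/2\ge r_0+\log(n/2)+\Psi(a,1)-\gamma-o(1).
\]
Subtracting \eqref{eq:rup} proves the second claim.

\paragraph{First moment}
Fix $s\in\R$. Condition on $J=j$ and on the vector $\mathbf v$ of lattice blocks, and let $\alpha_j=jm/2$. The event $\{\xi>s\}$ says that the continuous part of $X$ lies in a union of balls in $\R^{2\alpha_j}$, one for each codeword. Let $u$ be half the squared distance from $\mathbf v$ to the corresponding blocks of $y_q$. Ball $q$ has squared radius $2t$, and is empty if $t\le0$, where
\[
t=\log\frac{mp_q}{2\pi_jz_j}-s-u=c_q+2\varepsilon\alpha_j-\log(B\pi_j)-u .
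\]
Here $c_q$ depends on neither $j$ nor $\mathbf v$. Let $g_\alpha(t)=t_+^\alpha e^{-t}/\alpha!$ be the gamma density of shape $\alpha+1$. The volume of the ball relative to $|\Omega|^j$, multiplied by the probability of $(j,\mathbf v)$, is
\[
\pi_jz_j\frac{t_+^{\alpha_j}}{\alpha_j!}=\frac m2\,p_qe^{-s}e^{-u}g_{\alpha_j}(t).
\]
By Lemma~\ref{lem:lattice}(a), $\sum_{\mathbf v}e^{-(1-\varepsilon)u}\le(1+\delta)^B=1+o(1)$. The expected relative volume of ball $q$ is thus at most
\begin{equation}\label{eq:first}
(1+o(1))\,p_qe^{-s}\cdot\frac m2\sum_j\sup_{u\ge0}e^{-\varepsilon u}g_{\alpha_j}(t).
\end{equation}

We claim that the sum is at most $(2+o(1))/m$, uniformly in $c_q$. Each $\alpha=\alpha_j$ lies in $[m^{7/2}/2,m^4/2]$. For $t>0$, Stirling's bound gives
\[
g_\alpha(t)\le(2\pi\alpha)^{-1/2}e^{-\alpha\chi(t/\alpha)},\qquad\chi(x)=x-1-\log x.
\]
If $u>m$ or $|t-\alpha|>m^2\log m$, then $e^{-\varepsilon u}g_\alpha(t)\le e^{-(\log m)^2/2}$ for large $m$. These cases contribute $o(1/m)$ to the sum.

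In the remaining case, put $\alpha^*=c_q/(1-2\varepsilon)$. Then $t-\alpha=(1-2\varepsilon)(\alpha^*-\alpha)+O(m)$ and $|\alpha-\alpha^*|=O(m^2\log m)$. Taylor expansion gives
\[
\alpha\chi(t/\alpha)=\frac{(1-2\varepsilon)^2(\alpha-\alpha^*)^2}{2\alpha^*}+O\Big(\frac{\log m}{\sqrt m}+\frac{\log^3m}m\Big).
\]
The term is therefore at most $(1+o(1))(2\pi\alpha^*)^{-1/2}e^{-(1-2\varepsilon)^2(\alpha_j-\alpha^*)^2/(2\alpha^*)}$. The $\alpha_j$ have spacing $m/2=o(\sqrt{\alpha^*})$, so comparison with the Gaussian integral proves the claim.

Summing \eqref{eq:first} over $q$, the balls have expected total relative volume at most $(1+o(1))e^{-s}$, uniformly in $s$. Those with $t/\alpha_j\notin[1/2,2]$ belong to the negligible cases and contribute $o(1)e^{-s}$.

\paragraph{The constant $\gamma$}
The union bound now gives $\Prob(\xi>s)\le2e^{-s}$ for all $s$ and large $m$. For fixed $s$, apply Lemma~\ref{lem:cover} with $l=2\alpha_j\ge m^{7/2}$ to the balls with $t/\alpha_j\in[1/2,2]$. Averaging over $(j,\mathbf v)$ and using the concavity of $1-e^{-\upsilon}$, we obtain
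\[
\Prob(\xi>s)\le1-\exp(-e^{-s})+o(1).
\]
Write $\E\xi=\int_0^\infty\Prob(\xi>s)\dif s-\int_{-\infty}^0\Prob(\xi\le s)\dif s$. Along any sequence of quantizers, use dominated convergence for the first integral and Fatou's lemma for the second. This bounds $\limsup\E\xi$ by the mean of the standard Gumbel law, which is $\gamma$. \qed

\subsection{Proof of Lemma 3}
By Siegel's theorem \cite{siegel}, a Haar-random lattice of covolume $1/\omega$ in dimension $m\ge2$ satisfies $\E\sum_{v\ne0}F(v)=\omega\int F$ for every nonnegative integrable $F$. For large $m$, it follows that
\[
\E\sum_{v\ne0}\kappa(v,0)^{1-\varepsilon}=e^{-\varepsilon m}(1-\varepsilon)^{-m/2}\le e^{-\sqrt m/4}.
\]
Let $\varphi_0=\varphi\,\mathbf 1\{\|x\|^2\ge m/2\}$, and define $\psi_0\le\psi$ by replacing $\varphi$ with $\varphi_0$. Over a fundamental cell, $\psi_0$ has mean $\int\varphi_0\ge1-e^{-m/16}$ and second moment $\omega^{-1}\sum_v(\varphi_0*\varphi_0)(v)$. By Siegel's theorem, its variance over the cell has expectation
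\[
\omega^{-1}\int\varphi_0^2\le\omega^{-1}\sup\varphi_0=e^{\sqrt m-m/4}\le e^{-\sqrt m/4}.
\]
So for some lattice, both the sum over $v\ne0$ and this variance are at most $2e^{-\sqrt m/4}$. A periodized Gaussian has positive Fourier coefficients and is thus largest at $y=0$, which gives (a). For (b), the average of $(1-\psi)_+\le|1-\psi_0|$ is at most $e^{-m/16}+\sqrt2\,e^{-\sqrt m/8}\le\delta$. \qed

\subsection{Proof of Lemma 4}
Let $G$ be a standard Gaussian vector, $G_1$ a standard Gaussian scalar, and $u_q$ finitely many unit vectors. We use \cite[Lemma~4.1]{mulgund}, which specializes a theorem of Milman, Nakamura and Tsuji. It states that if $\phi_q:\R\to[0,\infty)$ are bounded and log-concave, with $\E\phi_q(G_1)>0$ and $\E\{G_1\phi_q(G_1)\}=0$, then
\begin{equation}\label{eq:product}
\E\prod_q\phi_q(\langle G,u_q\rangle)\ge\prod_q\E\phi_q(G_1).
\end{equation}

\paragraph{Half-spaces}
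We repeat the tilting argument of \cite{mulgund} with unequal thresholds. For $t>0$, let
\[
F(t)=\min_b\log\E\{e^{bG_1}\mathbf 1\{G_1\le t\}\}=\min_b\{b^2/2+\log\Phi(t-b)\}.
\]
The objective is strictly convex, and its minimizer satisfies $b(t)=\varphi(t-b(t))/\Phi(t-b(t))>0$. The function $e^{b(t)x}\mathbf 1\{x\le t\}$ meets the hypotheses of \eqref{eq:product}. Moreover, $F\le0$, $F(0+)=-\infty$ and $F'(t)=b(t)$. For large $t$, the objective is increasing at $b=t^{-2}$, so $b(t)<t^{-2}$. Hence $F(t)\ge\log\Phi(t-t^{-2})=-(1+o(1))\bar\Phi(t)$.

Given thresholds $t_q>0$, consider $\mathcal F(h)=-\|h\|^2/2+\sum_qF(t_q-\langle h,u_q\rangle)$ on the open set where all arguments are positive. It attains its maximum at a point satisfying $h=-\sum_qb_qu_q$, with $b_q=b(t_q-\langle h,u_q\rangle)$. Shifting $G$ by this $h$ and applying \eqref{eq:product},
\[
\Prob(\langle G,u_q\rangle\le t_q\ \forall q)=e^{-\|h\|^2/2}\,\E\prod_qe^{b_q\langle G,u_q\rangle}\mathbf 1\{\langle G+h,u_q\rangle\le t_q\}\ge e^{\mathcal F(h)}\ge e^{\mathcal F(0)}.
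\]
Therefore, uniformly as $\min_qt_q\to\infty$,
\begin{equation}\label{eq:half}
\Prob(\langle G,u_q\rangle\le t_q\ \forall q)\ge\exp\Big(-(1+o(1))\sum_q\bar\Phi(t_q)\Big).
\end{equation}

\paragraph{Balls}
By monotone convergence, it suffices to treat finite families. All error terms below refer to $l\to\infty$ and are uniform over the balls. Let $X$ be uniform on $A\Pi$ and independent of $G$. Put $\tau=l^{-3/8}$ and $T=\tau^2l=l^{1/4}$. For large $A$, the laws of $X$ and $X+\tau G$ are within $1/l$ in total variation. It therefore suffices to bound the probability that $X+\tau G$ is covered.

For a ball with center $y$ and radius $r$, put $z=y-X$ and
\[
t(z)=\frac{\|z\|^2-r^2+\tau^2(l-l^{2/3})}{2\tau\|z\|}.
\]
The event $\|G\|^2\ge l-l^{2/3}$ has probability $1-o(1)$. On this event, the ball contains $X+\tau G$ only if $\langle G,z/\|z\|\rangle>t(z)$. Call $z$ \emph{regular} if $\sqrt T/2\le t(z)\le2\sqrt T$.

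We first discard irregular $z$. Let $W$ be uniform on the centered ball of radius $r$ and independent of $G$. By Fubini's theorem, the probability that $z$ is irregular and the ball contains $X+\tau G$ is at most the relative volume of the ball times $\Prob(W+\tau G\text{ is irregular})$. Now $\E(r^2-\|W\|^2)\le4$, $\operatorname{Var}(2\tau\langle W,G\rangle)\le8T$, and $\tau^2\|G\|^2=T+o_\Prob(1)$. Hence $\|W+\tau G\|^2=r^2+T+O_\Prob(\sqrt T)$, and
\[
t(W+\tau G)=(1+o_\Prob(1))\sqrt T\,\sqrt l/r .
\]
Since $\sqrt l/r\in[2^{-1/2},2^{1/2}]$, the point $W+\tau G$ is regular with probability $1-o(1)$. Irregular $z$ thus contribute $o(1)\upsilon$ in total.

Next fix a regular $z$ and condition on $\langle G,z/\|z\|\rangle>t(z)$. The squared component of $G$ along $z$ is $O_\Prob(T)$, so $\|G\|^2\le l+l^{2/3}$ with conditional probability $1-o(1)$. In that case, $\|z-\tau G\|^2<r^2+2l^{-1/12}$. Enlarging the squared radius by $2l^{-1/12}$ multiplies the volume by at most $\exp(2l^{-1/12})$. Integrating over $z$ gives
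\[
\int_{\text{regular}}\bar\Phi(t(z))\,\dif z\le(1+o(1))\operatorname{vol}(\text{ball}).
\]
So the sum of $\bar\Phi(t(z))$ over the balls with regular $z$ has expectation at most $(1+o(1))\upsilon$. Apply \eqref{eq:half} given $X$, and then Jensen's inequality. The probability that some regular half-space contains $G$ is at most $1-e^{-(1+o(1))\upsilon}\le1-e^{-\upsilon}+o(1)\upsilon$. Adding the discarded events concludes Lemma~\ref{lem:cover}. \qed

\section{Proof of Theorem 2}\label{sec:conv}
Choose the quantizers round by round from \eqref{eq:upper} with $d=\infty$ and distortion $D_t$, projecting their outputs onto $\R^d$. This gives the stated rates. It also gives $\E\|\bar e_t\|^2\le\eta_t^2D$, where a bar denotes the average over clients.

The point $\tilde\theta_t=\theta_t-\bar e_t$ satisfies $\tilde\theta_{t+1}=\tilde\theta_t-\eta_t\bar g_t$. Since $\eta_t\le1/L$, an exact gradient step from $\tilde\theta_t$ contracts the distance to $\theta^\star$ by the factor $1-\rho\eta_t$. Evaluating the gradient at $\theta_t$ instead changes the step by at most $\eta_tL\|\bar e_t\|$. Put $a_t=\E\|\tilde\theta_t-\theta^\star\|^2$, $u=t+t_0$ and $C'=9\sigma^2/\rho^2$. By (A-II) and the convexity of the square,
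\[
a_{t+1}\le(1-\rho\eta_t)a_t+\eta_t^2\sigma^2+\frac{\eta_t^3L^2D}\rho\le\Big(1-\frac3u\Big)a_t+\frac{C'}{u^2}+\frac C{u^3}.
\]
We have $(u-1)/u^2\le1/(u+1)$ and $(u-2)/u^3\le1/(u+1)^2$. Induction therefore gives $a_t\le C'/(2u)+C/u^2$. Finally, smoothness gives $\E\{f(\theta_t)-f(\theta^\star)\}\le L(a_t+\eta_t^2D)$, and $\eta_t^2D\le C/u^2$. \qed

\end{document}
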